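# Smoothing rates without access to the structure: black-box minimization of sums of simple non-smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's smoothing technique minimizes a sum of absolute values of affine functions, or a weighted sum of Euclidean distances, in $O(1/\epsilon)$ iterations. For this it needs the data of the problem. We show that, in the Euclidean setting, the same estimates hold up to logarithmic factors for methods that see only the value and one subgradient of the whole sum.

A deterministic method treats convex functions consisting of a smooth term and any number of Lipschitz functions of smooth maps, with Jacobians measured in the Frobenius norm. A randomized method treats a convex quadratic plus any number of Euclidean norms of affine maps, measured in the operator norm. The estimates depend on the sum of these norms, and not otherwise on the dimension or the number of terms.

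The main tool is a rule for following nested convex sets in a ball with polylogarithmic total movement in every direction at once. We count oracle calls only. The auxiliary computations are heavier than a gradient step.

**Keywords:** Non-smooth optimization, black-box complexity, smoothing, bundle methods, Steiner point.

## 1 Introduction

**Motivation.** In high dimension, minimizing a Lipschitz convex function with accuracy $\epsilon$ requires of the order of $1/\epsilon^2$ calls of a subgradient oracle [12]. Nesterov [13] obtained the estimate $O(1/\epsilon)$ for functions given by an explicit max-representation. Two of his examples are

$$\sum_j |\langle a_j,x\rangle-b_j| \qquad\text{and}\qquad \sum_j m_j\|x-c_j\|. \tag{1.1}$$

On a Euclidean ball of radius $R$, his method needs $2DR/\epsilon$ iterations, where $D=\sum_j\|a_j\|$ and $D=\sum_j m_j$ respectively.

This improvement rests on two changes. The class of functions is smaller, and the method is allowed to look inside the function. Which of them is responsible for the gain?

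For a maximum of many affine functions, access is necessary, since such maxima are the hard instances of the black-box theory. We prove that for sums such as (1.1) it is enough that the structure exists. Our methods receive neither the terms nor any of their constants, and they stop with a certificate of accuracy. There are three results.

1. For convex $f=\hat f+\sum_j h_j(c_j(x))$, with smooth $\hat f$ and $c_j$ and 1-Lipschitz $h_j$, a deterministic method needs
$$\tilde O\left(\frac{DR+LR^2}{\epsilon}\right)+O\left(\sqrt{\frac{MR^2}{\epsilon}}\right)$$
oracle calls (Theorem 2). Here $M$ is the Lipschitz constant of $\nabla\hat f$. The constants $D$ and $L$ add up the sizes and the Lipschitz constants of the Jacobians $c_j'$, in the Frobenius norm.

2. For a convex quadratic plus $\sum_j\|A_jx-b_j\|$, a randomized method needs $\tilde O\big(DR/\epsilon+\sqrt{MR^2/\epsilon}\big)$ calls in expectation, where now $D=\sum_j\|A_j\|$ is a sum of operator norms (Theorem 3). This method also calls the oracle outside the feasible set.

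3. If nonempty closed convex subsets $Q_0\supseteq\dots\supseteq Q_T$ of the unit ball are revealed one by one, with $T\ge3$, we can choose $z_t\in Q_t$ so that
$$\sum_{t=1}^T|\langle v,z_t-z_{t-1}\rangle|\le 90\ln^{3/2}T$$
for all unit vectors $v$ simultaneously (Theorem 1).

The third result explains the first. In an accelerated level method, a kink with normal $a$ contributes to the final error at most $O(1/T)$ times the total movement of the auxiliary points in the direction $a$. The usual analysis bounds this movement by $\sqrt T$. Theorem 1 makes it polylogarithmic without knowing $a$.

To our knowledge, the best published dimension-free estimate for the functions (1.1) in this oracle model is $O(1/\epsilon^2)$. Zhang, Saha and Vishwanathan [17] showed that standard cutting-plane solvers do not reach the smoothing rate on the regularized hinge loss, and they recovered that rate by using the structure. Randomized smoothing [5, 4] reduces the number of parallel rounds, but keeps a total of order $1/\epsilon^2$ calls on non-smooth functions. Lan's level methods [7], which develop [8], adapt to the Hölder exponent of the gradient. For (1.1) this exponent is zero.

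Our geometric argument starts from the Steiner-point method of Bubeck, Klartag, Lee, Li and Sellke [1], and its functional form [14]. These control movement in one prescribed norm. The closest results in optimization are [2, 9]. They improve the classical rates when the feasible set is small in the norm that measures the regularity of $f$, and [9] uses Steiner points for this purpose. In those papers the geometry is given. Here it is unknown and differs from term to term.

We also use the form of the iteration in [7], a step-size search in the manner of Monteiro and Svaiter [10], and a metric update that resembles Shor's space dilation [15].

**Contents.** Section 2 describes the two models and their local properties. Section 3 proves the geometric result. Sections 4 and 5 present the deterministic and the randomized method. Section 6 gives examples and lower bounds. Section 7 discusses the cost of an iteration and the limits of the results.

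**Notation.** All spaces are Euclidean and finite-dimensional. For a matrix, $\|A\|$ is the operator norm and $\|A\|_F$ is the Frobenius norm. For $W\succeq0$ we write $\|x\|_W=\langle Wx,x\rangle^{1/2}$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. The symbol $\tilde O$ also hides a power of the logarithm of its argument.

By $\eta$ we denote a standard Gaussian vector. For an $l$-Lipschitz function $\psi$ we use three standard facts:

$$\mathbb E[\eta\,\psi(\eta)]=\mathbb E\nabla\psi(\eta),\qquad \operatorname{Var}\psi(\eta)\le l^2,\qquad \Pr\{|\psi(\eta)-\mathbb E\psi(\eta)|>\lambda l\}\le2e^{-\lambda^2/2}. \tag{1.2}$$

## 2 Functions with hidden structure

Consider the problem

$$f^*=\min_x\{f(x):x\in Q\}, \tag{2.1}$$

where $f$ is convex on $\mathbb R^n$ and $Q$ is a nonempty closed convex subset of a known ball of radius $R$. The method knows $Q$. At a point $x$, the oracle returns $f(x)$ and a subgradient $g(x)$, chosen by a fixed measurable rule.

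In the schemes and proofs we take the ball to be the unit ball. The general case follows by scaling.

**Model I.** The function has the form

$$f(x)=\hat f(x)+\sum_j h_j(c_j(x)). \tag{2.2}$$

Each $h_j:\mathbb R^{k_j}\to\mathbb R$ is 1-Lipschitz. The function $\hat f$ and the maps $c_j$ are differentiable, and for $x,y\in Q$,

$$\|\nabla\hat f(x)-\nabla\hat f(y)\|\le M\|x-y\|,\qquad \|c_j'(x)\|_F\le D_j,\qquad \|c_j'(x)-c_j'(y)\|_F\le L_j\|x-y\|.$$

Put $D=\sum_jD_j$ and $L=\sum_jL_j$. Only the whole sum has to be convex.

**Lemma 1** *In Model I, let $x,x+v\in Q$ and $g\in\partial f(x)$. Then*

$$f(x+v)\le f(x)+\langle g,v\rangle+2\sum_j\|c_j'(x)v\|+\tfrac12(M+L)\|v\|^2 .$$

**Proof:**
The Lipschitz conditions give

$$f(x+v)-f(x)\le\langle\nabla\hat f(x),v\rangle+\sum_j\|c_j'(x)v\|+\tfrac12(M+L)\|v\|^2 .$$

By convexity,

$$-\langle g,v\rangle\le f'(x;-v)\le-\langle\nabla\hat f(x),v\rangle+\sum_j\|c_j'(x)v\|.$$

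Add the two inequalities. $\square$

Model I assigns the constant $\sqrt n$ to the distance $\|x-c\|$. The second model removes this factor.

**Model II.** The function has the form

$$f(x)=\hat f(x)+h(Bx)+\sum_j\|A_jx-b_j\|, \tag{2.3}$$

where $\hat f$ is a convex quadratic with Hessian at most $MI$, and $h$ is convex and 1-Lipschitz. Put $D=\|B\|_F+\sum_j\|A_j\|$.

For this model we need the following fact. If a Gaussian perturbation has many significant components, then the average of two opposite subgradients of a norm is almost deterministic.

**Lemma 2** *Let $\|A\|\le1$, let $P$ be an orthogonal projector, and let $\sigma>0$. For a vector $q$ put*

$$w=\sigma AP\eta,\qquad s=\sqrt{1+\|AP\|_F^2},\qquad \chi(q)=\sqrt{\|q\|^2+\sigma^2s^2},\qquad \nu=\frac1\sigma\max_\pm\big|\,\|q\pm w\|-\chi(q)\big|.$$

*Then $\Pr\{\nu>2+\lambda\}\le4e^{-\lambda^2/2}$ for $\lambda\ge0$. If $u^\pm$ are subgradients of the norm at $q\pm w$, then*

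$$\left\|\frac{u^++u^-}2-\frac q{\chi(q)}\right\|\le\frac\nu s, \tag{2.4}$$

*and for every $v$,*

$$\|q+w+v\|-\|q+w\|-\langle u^+,v\rangle\le\frac{2\nu\|v\|}s+\frac{2\|v\|^2}{\sigma s}. \tag{2.5}$$

**Proof:**
Write $\chi=\chi(q)$. The variable $\|q\pm w\|$ is a $\sigma$-Lipschitz function of $\eta$ with second moment $\chi^2-\sigma^2$. By the variance bound in (1.2), its mean lies between $\chi-2\sigma$ and $\chi$. The tail bound now follows from (1.2).

Any subgradient $u$ of the norm at $p$ satisfies $p=\|p\|u$ and $\|u\|\le1$. Since $\chi\ge\sigma s$,

$$\|u-p/\chi\|\le\frac{\big|\,\|p\|-\chi\big|}{\sigma s}.$$

Applying this at $q\pm w$ and averaging gives (2.4).

Let $u$ be a subgradient at $q+w+v$. Applying the same inequality at $q+w$ and at $q+w+v$ gives

$$\|u-u^+\|\le\frac{2\sigma\nu+2\|v\|}{\sigma s}.$$

The left-hand side of (2.5) is at most $\langle u-u^+,v\rangle$. $\square$

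## 3 Following an increasing sequence of convex functions

Fix $T\ge3$. We use sequences of matrices of the form

$$W_0=\tfrac1TI,\qquad W_t=W_{t-1}^{1/2}\,(I+v_tv_t^{\top})\,W_{t-1}^{1/2},\qquad \|v_t\|\le1 . \tag{3.1}$$

They satisfy

$$W_{t-1}\preceq W_t\preceq2W_{t-1},\qquad \operatorname{tr}(W_t-W_{t-1})=\|v_t\|_{W_{t-1}}^2 .$$

The next lemma says that, while the trace stays bounded, the vectors $v_t$ cannot concentrate in any direction. An inequality of this type also appears in the analysis of adaptive optimizers [16].

**Lemma 3** *If $\operatorname{tr}(W_T-W_0)\le1$, then for every matrix $X$,*

$$\sum_{t=1}^T\|Xv_t\|^2\le9\ln^2T\cdot\|X\|_F^2 .$$

**Proof:**
It is enough to treat a single row $b$ of unit norm. Put $u_t=W_{t-1}^{1/2}v_t$ and $Z_t(s)=(W_t+s^2I)^{-1}$. Since $\langle Z_{t-1}u_t,u_t\rangle\le1$, the Sherman–Morrison formula gives

$$Z_{t-1}-Z_t\succeq\tfrac12Z_{t-1}u_tu_t^{\top}Z_{t-1}.$$

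Summing over $t$ and using $W_T\preceq2I$, we get

$$\sum_t\langle b,Z_{t-1}(s)u_t\rangle^2\le\frac2{1/T+s^2}-\frac2{2+s^2}\le\frac4{(1/T+s^2)(2+s^2)} .$$

Now $v_t=W_{t-1}^{-1/2}u_t=\frac2\pi\int_0^\infty Z_{t-1}(s)u_t\,ds$. Apply Minkowski's inequality, and split the integral at $T^{-1/2}$ and at $1$:

$$\Big[\sum_t\langle b,v_t\rangle^2\Big]^{1/2}\le\frac4\pi\int_0^\infty\frac{ds}{\sqrt{(1/T+s^2)(2+s^2)}}\le\frac4\pi\left(\frac1{\sqrt2}+\frac{\ln T}{2\sqrt2}+1\right)\le3\ln T .\qquad\square$$

Suppose that closed convex functions $\varphi_t:Q\to[0,+\infty]$ and matrices $H_t$ arrive one by one, and that for a known $K\ge0$,

$$\varphi_0\le\dots\le\varphi_T,\qquad \min_Q\varphi_T\le K,\qquad 0=H_0\preceq\dots\preceq H_T,\qquad \operatorname{tr}H_T\le1 . \tag{3.2}$$

They may depend on our previous choices. The matrices $H_t$ are needed only in Section 5. Denote

$$p_t(y)=\arg\min_x\{\varphi_t(x)+\tfrac12\|x-y\|^2:x\in Q\},\qquad \Gamma=15(K+2)\sqrt{\ln T}.$$

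Our rule averages $p_t$ over a Gaussian distribution whose covariance is learned from the previous steps.

> Set $z_0=p_0(0)$, $S_0=0$, $W_0=\frac1TI$. **For** $t=1,\dots,T$ **do**
>
> 1. Set $S_t=W_{t-1}-W_0+H_t$ and $z_t=\mathbb E\,p_t(S_t^{1/2}\eta)$.
> 2. Set $d_t=z_t-z_{t-1}$ and $\rho_t=\|d_t\|_{W_{t-1}}+\|d_t\|^2$.
> 3. Define $W_t$ by (3.1) with $v_t=d_t/\sqrt{\Gamma\rho_t}$. If $d_t=0$, take $v_t=0$.
>
> (3.3)

Note that $z_t\in Q$ and $\|v_t\|^2\le1/\Gamma\le1$.

**Theorem 1** *Under conditions (3.2), the points generated by (3.3) satisfy*

$$\varphi_t(z_t)\le\min_Q\varphi_t+2, \tag{3.4}$$

$$\sum_{t=1}^T\|d_t\|^2\le6(K+2),\qquad \sum_{t=1}^T\|d_t\|_{W_0+H_{t-1}}\le\Gamma, \tag{3.5}$$

*and, for all matrices $X$ simultaneously,*

$$\sum_{t=1}^T\|Xd_t\|\le\Lambda\|X\|_F,\qquad \Lambda=45(K+2)\ln^{3/2}T . \tag{3.6}$$

**Proof:**
Let $\omega_t(y)$ be the optimal value in the definition of $p_t(y)$. The function $\omega_t$ is convex, its gradient is $y-p_t(y)$, and $p_t$ is nonexpansive. Since $\varphi_t\ge\varphi_{t-1}$, strong convexity gives

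$$\tfrac12\|p_t(y)-p_{t-1}(y)\|^2\le\omega_t(y)-\omega_{t-1}(y). \tag{3.7}$$

We prove by induction that $\operatorname{tr}(W_t-W_0)\le1$. Assume this for $t-1$. Then $\operatorname{tr}S_i\le2$ for all $i\le t$. Put $\Phi_i=\mathbb E\,\omega_i(S_i^{1/2}\eta)$. By Jensen's inequality, and by testing with a minimizer of $\varphi_i$,

$$0\le\varphi_i(z_i)\le\Phi_i\le\min_Q\varphi_i+\tfrac12(1+\operatorname{tr}S_i)\le\min_Q\varphi_i+2 . \tag{3.8}$$

Fix $1\le i\le t$. Take independent centered Gaussian vectors $\gamma$ and $\gamma'$ with covariances $S_{i-1}$ and $S_i-S_{i-1}$. Define

$$\psi(y)=\mathbb E\,\omega_i(y+\gamma')-\omega_{i-1}(y).$$

This function is nonnegative, by convexity and (3.7). Its gradient is $p_{i-1}(y)-\mathbb E\,p_i(y+\gamma')$, so it is 2-Lipschitz. Moreover,

$$\mathbb E\nabla\psi(\gamma)=-d_i,\qquad \mathbb E\psi(\gamma)=\delta_i\equiv\Phi_i-\Phi_{i-1},\qquad \sum_{i\le t}\delta_i\le K+2 .$$

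We bound $d_i$ in two ways. First, write

$$d_i=\mathbb E[p_i(\gamma+\gamma')-p_i(\gamma)]+\mathbb E[p_i(\gamma)-p_{i-1}(\gamma)].$$

Use nonexpansiveness for the first term. For the second, use (3.7) and $\mathbb E\,\omega_i(\gamma)\le\Phi_i$. This gives $\|d_i\|^2\le2\operatorname{tr}(S_i-S_{i-1})+4\delta_i$, and hence

$$\sum_{i\le t}\|d_i\|^2\le4+4(K+2)\le6(K+2). \tag{3.9}$$

Second, the first identity in (1.2) shows that $\|d_i\|_{S_{i-1}}=\mathbb E[\eta_1\psi(\gamma)]$ for some standard normal variable $\eta_1$. Take $\lambda=2\sqrt{\ln T}$. Then

$$\mathbb E(\eta_1-\lambda)_+^2\le\tfrac12e^{-\lambda^2/2}=\frac1{2T^2},\qquad \mathbb E\psi(\gamma)^2\le\delta_i^2+8 .$$

Since $\psi\ge0$, the Cauchy–Schwarz inequality gives

$$\|d_i\|_{S_{i-1}}\le\lambda\delta_i+\mathbb E[(\eta_1-\lambda)_+\psi(\gamma)]\le(\lambda+1)\delta_i+\frac2T .$$

By (3.9), the sum of $\|d_i\|_{W_0}$ over $i\le t$ is at most $\sqrt{6(K+2)}$. Therefore

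$$\sum_{i\le t}\|d_i\|_{W_0+S_{i-1}}\le(\lambda+4)(K+2)\le6(K+2)\sqrt{\ln T}. \tag{3.10}$$

The matrix $W_0+S_{i-1}$ dominates both $\frac12W_{i-1}$ and $W_0+H_{i-1}$. So (3.9) and (3.10) give $\sum_{i\le t}\rho_i\le\Gamma$, and

$$\operatorname{tr}(W_t-W_0)=\sum_{i\le t}\|v_i\|_{W_{i-1}}^2\le\frac1\Gamma\sum_{i\le t}\rho_i\le1 .$$

This closes the induction. Inequalities (3.8)–(3.10) now prove (3.4) and (3.5). Finally, by Lemma 3,

$$\sum_t\|Xd_t\|=\sum_t\sqrt{\Gamma\rho_t}\,\|Xv_t\|\le\Gamma\Big[\sum_t\|Xv_t\|^2\Big]^{1/2}\le3\Gamma\ln T\cdot\|X\|_F .\qquad\square$$

If the $\varphi_t$ are indicators of nested sets, we can take $K=0$, and (3.4) says that $z_t$ belongs to the $t$-th set. This is the third result of the introduction.

## 4 Deterministic scheme

A *bracket* is a pair $(y,\underline f)$ with $y\in Q$ and $\underline f\le f^*$. Its *gap* is $\Delta=f(y)-\underline f$.

To obtain the first bracket, linearize $f$ at any point of $Q$. Let $y$ and $\underline f$ be a minimizer and the minimal value of this linearization on $Q$. By Lemma 1, the gap is at most $4D+2(M+L)$. The same bound holds in Model II with $L=0$, since its non-smooth part is $D$-Lipschitz.

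Both methods are built from *stages*. A stage of length $T$ takes a bracket and returns another one. A *phase* runs stages with $T=32,64,128,\dots$ from the same bracket, until one of them at least halves the gap. The method repeats phases until the gap is at most $\epsilon$.

A stage that starts from $(y_0,\underline f)$ collects affine minorants $\ell_t$ of $f$ and uses

$$m_0\equiv\underline f,\qquad m_t=\max\{m_{t-1},\ell_t\},\qquad \underline f_t=\min_Qm_t,\qquad \varphi_t=\frac{32}\Delta(m_t-\underline f),\qquad \tau=\frac{32}T. \tag{4.1}$$

These functions satisfy (3.2) with $K=32$. By (3.4),

$$\ell_t(z_t)\le m_t(z_t)\le\underline f_t+\frac\Delta{16}. \tag{4.2}$$

The deterministic stage uses (3.3) with $H_t=0$.

> **For** $t=1,\dots,T$ **do**
>
> 1. Set $x_t=(1-\tau)y_{t-1}+\tau z_{t-1}$.
> 2. Call the oracle and set $\ell_t(x)=f(x_t)+\langle g(x_t),x-x_t\rangle$.
> 3. Find $z_t$ and $d_t$ by (3.3).
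> 4. Set $y_t=(1-\tau)y_{t-1}+\tau z_t=x_t+\tau d_t$.
>
> **Return** $(y_T,\underline f_T)$.
>
> (4.3)

**Theorem 2** *Let $f$ satisfy Model I, and put $N=2+(DR+LR^2)/\epsilon$. The method with stages (4.3) finds a bracket with gap at most $\epsilon$ after*

$$O\left(N\ln^{3/2}N+\sqrt{\frac{MR^2}\epsilon}\right)$$

*oracle calls, all at points of $Q$.*

**Proof:**
By Lemma 1 and (4.2),

$$f(y_t)\le(1-\tau)f(y_{t-1})+\tau\Big(\underline f_T+\frac\Delta{16}\Big)+2\tau\sum_j\|c_j'(x_t)d_t\|+\frac{\tau^2}2(M+L)\|d_t\|^2 . \tag{4.4}$$

Fix $j$ and put $J_t=c_j'(x_t)$. Since $\|x_t-x_{t-1}\|\le4\tau$, we have $\sum_{t\ge2}\|J_t-J_{t-1}\|_F\le128L_j$. Write $J_t=J_1+\sum_{i=2}^t(J_i-J_{i-1})$ and apply (3.6) to each of these matrices:

$$\sum_t\|J_td_t\|\le\Lambda(D_j+128L_j).$$

Unrolling (4.4) and using (3.5), we obtain

$$f(y_T)-\underline f_T\le\Big(e^{-32}+\frac1{16}\Big)\Delta+C\left[\frac{(D+L)\ln^{3/2}T}T+\frac M{T^2}\right].$$

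Thus a phase with gap $\Delta$ uses $O\big(N_\Delta\ln^{3/2}N_\Delta+\sqrt{M/\Delta}\big)$ calls, where $N_\Delta=2+(D+L)/\Delta$.

For each $k\ge0$, at most one phase starts with a gap in $(2^k\epsilon,2^{k+1}\epsilon]$. The costs therefore add up as a geometric series, plus a constant per phase. The number of phases is $O(\ln(N+M/\epsilon))$, which is absorbed by the stated bound. $\square$

## 5 Randomized scheme for sums of norms

For a term $\|Ax-b\|$, the sum $\sum_t\|Ad_t\|$ can be of the order $\sqrt T\|A\|$. By (3.6), this happens only if $A$ has a large Frobenius norm on the span of the steps. In that case, Lemma 2 shows that a Gaussian perturbation within this span smooths the term with very little noise. The two effects compensate each other for every term, whatever its rank.

This argument needs short displacements $y_t-x_t$. We enforce them by a search for the step size.

Keep the notation (4.1), and set

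$$r=\tau^2\Gamma,\qquad \kappa=\frac\Delta{(\tau\Gamma)^2},\qquad \sigma=3r\sqrt T\ln T,\qquad V_0=\tfrac1TI,\qquad P_0=0 .$$

At iteration $t$, a *probe* at a point $x$ draws a fresh vector $\xi=\sigma P_{t-1}\eta$ and calls the oracle at $x+\xi$ and $x-\xi$. It returns the average of the two linearizations. This is an affine minorant of $f$, and we call its gradient the *slope* of the probe. Also denote

$$x(\alpha)=(1-\alpha)y_{t-1}+\alpha z_{t-1},\qquad a(g)=\arg\min_a\Big\{\langle g,a\rangle+\frac\kappa2\|a\|_{V_{t-1}}^2:z_{t-1}+a\in Q\Big\}.$$

The search works as follows. A probed value $\alpha$ is *short* if the slope $g$ found at $x(\alpha)$ satisfies $\alpha\|a(g)\|_{V_{t-1}}\le r$.

- Probe $\alpha=\tau$. If it is short, put $\tau_t=\tau$ and let $g_t$ be its slope.
- Otherwise probe $\alpha=0$, which is always short. By bisection, find a short value $\alpha^-$ and a value $\alpha^+$ that is not short, with $0<\alpha^+-\alpha^-\le\sigma/2$.
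- In the second case, interpolate the two slopes linearly on $[\alpha^-,\alpha^+]$. Choose $\tau_t$ in this interval whose interpolated slope $g_t$ satisfies $\tau_t\|a(g_t)\|_{V_{t-1}}=r$. It exists because $a(\cdot)$ is continuous.

The search uses $O(\ln T)$ probes. It guarantees

$$0<\tau_t\le\tau,\qquad \tau_t\|a(g_t)\|_{V_{t-1}}\le r,\quad\text{with equality if }\tau_t<\tau. \tag{5.1}$$

> **For** $t=1,\dots,T$ **do**
>
> 1. Find $\tau_t$ and $g_t$ by the search.
> 2. Set $x_t=x(\tau_t)$, $a_t=a(g_t)$, $e_t=\tau_ta_t$ and $y_t=x_t+e_t$. Compute $f(y_t)$.
> 3. Obtain $V_t$ from $V_{t-1}$ by rule (3.1) with the vector $e_t/(r\sqrt T)$.
> 4. Make a new probe at $x_t$. Let $\ell_t$ be its result and $g_t'$ its slope.
> 5. Find $z_t$ and $d_t$ by (3.3) with $H_t=V_t-V_0$.
> 6. Let $P_t$ be the orthogonal projector onto $\operatorname{span}\{d_i,e_i:i\le t\}$.
>
> **Return** the best of $y_0,\dots,y_T$, and $\underline f_T$.
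>
> (5.2)

Note that $y_t=(1-\tau_t)y_{t-1}+\tau_t(z_{t-1}+a_t)\in Q$. By (5.1), the vector in Step 3 has norm at most one and increases the trace by at most $1/T$. Hence Lemma 3 and Theorem 1 apply to every realization of the stage.

Put

$$F_t(x)=\mathbb Ef(x+\sigma P_t\eta),\qquad \bar g_t=\mathbb E\,g(x_t+\sigma P_{t-1}\eta),$$

where both averages are over $\eta$ alone. Then $F_0=f\le F_t$ and $\bar g_t\in\partial F_{t-1}(x_t)$. The errors caused by non-smoothness and by noise are collected in

$$\mathcal E=\sum_{t=1}^T\Big[F_t(y_t)-F_{t-1}(x_t)-\langle\bar g_t,e_t\rangle+\langle\bar g_t-g_t,e_t\rangle+\tau_t\langle g_t-g_t',d_t\rangle\Big].$$

**Lemma 4** *In Model II,*

$$\mathbb E\,\mathcal E\le C\ln^3T\left(\frac DT+\frac M{T^2}\right).$$

**Proof:**
Put $\mu=T^{-1}\ln^{3/2}T$. Then $\sigma\sqrt T\le C\mu$ and $\tau\Lambda\le C\mu$. Let $\zeta=\sigma(P_t-P_{t-1})\eta$ and

$$\mathcal R_t(v)=F_{t-1}(x_t+v)-F_{t-1}(x_t)-\langle\bar g_t,v\rangle .$$

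The first three terms in the $t$-th bracket of $\mathcal E$ add up to $\mathbb E_\zeta\mathcal R_t(e_t+\zeta)$.

For a matrix $X$, define

$$\beta_t(X)^2=\mathbb E_\zeta\|X(e_t+\zeta)\|^2=\|Xe_t\|^2+\sigma^2\|X(P_t-P_{t-1})\|_F^2 .$$

For $i\le t$ we have $Xe_i=XP_te_i$ and $Xd_i=XP_td_i$. So Lemma 3 and (3.6), applied to $XP_t$, give

$$\sum_{i\le t}\beta_i(X)^2\le2\sigma^2\|XP_t\|_F^2,\qquad \sum_{i\le t}\big[\beta_i(X)+\tau\|Xd_i\|\big]\le C\mu\|XP_t\|_F . \tag{5.3}$$

Fix a measurable decomposition of $g(x)$ into subgradients of the terms of (2.3). Then $\mathcal E$ is a sum of contributions of these terms. We bound them separately.

*The quadratic term.* Its parts of $\bar g_t$, $g_t$ and $g_t'$ all equal $\nabla\hat f(x_t)$. Since $P_T$ has rank at most $2T$, its contribution is at most

$$\frac M2\sum_t\beta_t(I)^2\le2MT\sigma^2\le CM\mu^2 .$$

*The term $h(Bx)$.* Its subgradients have the form $B^{\top}u$ with $\|u\|\le1$. By (5.3), its contribution is at most

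$$\sum_t\big[4\beta_t(B)+2\tau\|Bd_t\|\big]\le C\mu\|B\|_F .$$

*A term $\|Ax-b\|$.* By homogeneity, assume $\|A\|=1$. Put $s_t=(1+\|AP_t\|_F^2)^{1/2}$. Then

$$1\le s_{t-1}\le s_t\le\sqrt3\,s_{t-1},\qquad s_T\le\sqrt{2T+1}.$$

Each probe defines a variable $\nu$ as in Lemma 2, with $q=Ax-b$. Its tail bound holds conditionally on the past, because the point is chosen before the perturbation. Let $\nu^*$ be the largest of these variables in the stage. There are $O(T\ln T)$ probes, so a union bound gives $\mathbb E\nu^*\le C\sqrt{\ln T}$.

The parts of $\bar g_t$, $g_t$ and $g_t'$ that belong to this term have the form $A^{\top}u$. Put $q_t=Ax_t-b$. In all three cases,

$$\|u-q_t/\chi(q_t)\|\le\frac{C(1+\nu^*)}{s_t}.$$

For $g_t'$ this is (2.4). For $\bar g_t$ it is the average of (2.4). For an interpolated $g_t$, we use also that the two probed points are within distance $\sigma$ of $x_t$, and that the map $q\mapsto q/\chi(q)$ has Lipschitz constant $1/(\sigma s_{t-1})$.

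The average of (2.5) bounds this term's part of $\mathcal R_t$. Hence the whole contribution is at most

$$C(1+\nu^*)\sum_t\frac{\pi_t}{s_t},\qquad \pi_t=\beta_t(A)+\tau\|Ad_t\|+\frac{\beta_t(A)^2}\sigma .$$

By (5.3), $\sum_{i\le t}\pi_i\le(C\mu+2\sigma s_T)s_t\le C\mu s_t$. Summation by parts now gives

$$\sum_t\frac{\pi_t}{s_t}\le C\mu\Big[1+\sum_{t<T}\Big(1-\frac{s_t}{s_{t+1}}\Big)\Big]\le C\mu(1+\ln s_T).$$

So the expected contribution is at most $C\mu\ln^{3/2}T$. It remains to add up all the terms. $\square$

**Theorem 3** *Let $f$ satisfy Model II, and put*

$$N=2+\frac{DR}\epsilon+\sqrt{\frac{MR^2}\epsilon}.$$

*With probability one, the method with stages (5.2) finds a bracket with gap at most $\epsilon$. The expected number of oracle calls is $O(N\ln^4N)$.*

**Proof:**
Let $\bar\ell_t(x)=F_{t-1}(x_t)+\langle\bar g_t,x-x_t\rangle$, and put $\theta_t=\bar\ell_t(z_{t-1})-\ell_t(z_{t-1})$. Condition on everything that precedes Step 4, including $\tau_t$. The conditional mean of $\theta_t$ equals

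$$\tfrac12\,\mathbb E\langle g(x_t+\xi)-g(x_t-\xi),\xi\rangle\le D\sigma\sqrt{2T}+2MT\sigma^2 . \tag{5.4}$$

Since $\bar\ell_t\le F_{t-1}$, we have

$$\bar\ell_t(y_t)\le(1-\tau_t)F_{t-1}(y_{t-1})+\tau_t\bar\ell_t(z_{t-1}+a_t).$$

The last value can be written as

$$\bar\ell_t(z_{t-1}+a_t)=\ell_t(z_t)+\theta_t+\langle\bar g_t-g_t,a_t\rangle+\langle g_t-g_t',d_t\rangle+\langle g_t,a_t-d_t\rangle .$$

The vector $d_t$ is feasible in the problem that defines $a_t$. The optimality condition and (5.1) therefore give

$$\tau_t\langle g_t,a_t-d_t\rangle\le\kappa r\|d_t\|_{V_{t-1}}-\kappa\tau_t\|a_t\|_{V_{t-1}}^2 .$$

Put $G_t=F_t(y_t)-\underline f_t\ge0$, so that $G_0=\Delta$. Let $\mathcal E_t$ be the $t$-th bracket in $\mathcal E$. Combining the last three displays with (4.2) and $\underline f_t\ge\underline f_{t-1}$, we get

$$\tau_tG_{t-1}+\kappa\tau_t\|a_t\|_{V_{t-1}}^2\le G_{t-1}-G_t+\frac{\tau\Delta}{16}+\kappa r\|d_t\|_{V_{t-1}}+\tau_t\theta_t+\mathcal E_t . \tag{5.5}$$

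Let $\Delta'$ be the gap returned by the stage. Then $0\le\Delta'\le G_t$ for every $t$. The left-hand side of (5.5) is at least $\tau\Delta'$. Indeed, if $\tau_t=\tau$, this follows from its first term. If $\tau_t<\tau$, then by (5.1) its second term equals

$$\frac{\kappa r^2}{\tau_t}\ge\tau\Delta\ge\tau\Delta' .$$

Sum (5.5) over $t$. Using $T\tau=32$, the second bound in (3.5), and $\kappa r\Gamma=\Delta$, we obtain

$$32\Delta'\le4\Delta+\sum_t\tau_t\theta_t+\mathcal E .$$

By (5.4) and Lemma 4,

$$\mathbb E\Delta'\le\frac\Delta8+C\ln^3T\left(\frac DT+\frac M{T^2}\right).$$

Let $N_\Delta=2+D/\Delta+\sqrt{M/\Delta}$. For all $T\ge CN_\Delta\ln^3N_\Delta$, the right-hand side is at most $\Delta/6$. By Markov's inequality, such a stage fails to halve the gap with probability at most $1/3$.

A stage uses $O(T\ln T)$ calls, and $T$ doubles after each failure. So a phase uses $O(N_\Delta\ln^4N_\Delta)$ calls in expectation. We sum over the phases as in Theorem 2. $\square$

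## 6 Application examples

### 6.1 Sums of absolute values and other losses

Let $f(x)=\sum_j|\langle a_j,x\rangle-b_j|$. This is Model I with $D=\sum_j\|a_j\|$ and $L=M=0$. Theorem 2 matches the estimate $2DR/\epsilon$ of [13, Section 4.4] up to the factor $O(\ln^{3/2}N)$. The absolute value can be replaced by any convex 1-Lipschitz loss. Adding a smooth term costs only $O(\sqrt{MR^2/\epsilon})$ further calls.

As a second example, take the support vector objective

$$f(x)=\frac\lambda2\|x\|^2+\frac1m\sum_{j=1}^m\max\{0,1-\langle a_j,x\rangle\},\qquad \|a_j\|\le1,$$

with known $\lambda\in(0,1]$. Start from the bracket $(0,0)$. If a bracket has gap $\Delta$, the minimizer lies within distance $\sqrt{2\Delta/\lambda}$ of its point, and we run the next phase on that ball. Summing the costs of the phases gives

$$O(N\ln^{3/2}N)\ \text{ calls},\qquad N=2+\frac1{\sqrt{\lambda\epsilon}} .$$

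The oracle is the one used by the cutting-plane solvers studied in [17]. For fixed $\lambda$, those solvers need of the order of $1/\epsilon$ calls in the worst case.

### 6.2 Continuous location problem

Let $f(x)=\sum_jm_j\|x-c_j\|$ with $m_j\ge0$. This is Model II with $D=\sum_jm_j$. Theorem 3 matches the dimension-free estimate of [13, Section 4.2] up to the factor $O(\ln^4N)$, without knowledge of the points or their weights.

The same theorem covers problems with several facilities, and least-squares problems with overlapping group penalties. In each case $D$ is the sum of the operator norms of the terms.

### 6.3 Exact penalties

Let

$$f(x)=\hat f(x)+\sum_jw_j\max\{0,c_j(x)\},\qquad w_j\ge0,$$

where $\hat f$ and $c_j$ are smooth and convex. Suppose that on $Q$ the gradient of $c_j$ has norm at most $D_j$ and Lipschitz constant $L_j$. Theorem 2 gives

$$\tilde O\Big(\frac1\epsilon\sum_jw_j(D_jR+L_jR^2)\Big)+O\Big(\sqrt{MR^2/\epsilon}\Big)$$

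calls. The method never observes an individual constraint.

### 6.4 Lower bounds

We use two known results.

**(a)** There are absolute constants $c,C>0$ with the following property [6]. For $\epsilon\le cGR$, there is a family of convex $G$-Lipschitz functions in dimension $n\le C(GR/\epsilon)^2$ on which every bounded-error randomized method needs $c(GR/\epsilon)^2$ oracle calls to find an $\epsilon$-minimizer over the ball of radius $R$. These functions are maxima of linear functions.

Each of them has the form $h(Bx)$ with $B=GI$, and

$$\|B\|_F=G\sqrt n\le\sqrt C\,G^2R/\epsilon .$$

Choose $G^2=D\epsilon/(\sqrt CR)$. We obtain the lower bound $\Omega(DR/\epsilon)$ in both models, whenever $DR/\epsilon$ exceeds an absolute constant. Thus this term of our estimates is optimal up to logarithms, even among randomized methods.

Result (a) also shows that the smoothing estimate for a maximum of $m$ affine functions, which grows only as $\sqrt{\ln m}$, has no black-box counterpart.

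**(b)** In high dimension, a deterministic method that uses $k$ products with $A$ and $A^{\top}$ cannot guarantee a residual smaller than $c\|A\|R/k$ for a system $Ax=b$ having a solution of norm at most $R$ [11].

So already for a single norm $\|Ax-b\|$, no deterministic method with access to such products improves the worst-case estimate of Theorem 3 by more than logarithmic factors. Applied to $\frac12\|Ax-b\|^2$, the same result shows that the term $\sqrt{MR^2/\epsilon}$ in Theorem 2 is necessary for deterministic methods.

## 7 Implementation issues

**Auxiliary computations.** Theorems 2 and 3 count oracle calls and assume that all other operations are exact. The expensive operation is Step 1 of (3.3). It averages proximal points of the cutting-plane model over a Gaussian distribution of rank at most $2T$. This involves no calls of the oracle, but it requires storing the cuts. A natural implementation would use a sample mean, with one bundle subproblem per sample. We do not analyze that variant, and we claim no gain in arithmetic cost when the terms of the sum are available.

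**Scope of the estimates.** All results concern the Euclidean norm. The constant $D$ adds up the contributions of the terms, as in the estimates of [13] for (1.1). It can be much larger than the Lipschitz constant of $f$.

The lower bounds of Section 6.4 refer to the two models as whole classes. We do not claim optimality on each subclass. In particular, with explicit data, the unconstrained location problem can be solved with polylogarithmic dependence on $1/\epsilon$ [3].
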